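# WHEN POSTERIOR ROBUSTNESS FORCES REGULARITY: LOWER BOUNDS FOR THE SAMPLE SIZE PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

DasGupta and Mukhopadhyay (1992) showed that the range of posterior probabilities over a class of priors can go to zero for all data simultaneously. They obtained the rate $1/\sqrt n$ for a normal mean and the rate $1/n$ for the nonregular model $U[0,\theta]$. We ask which other models admit such a guarantee, and how fast it can be.

We consider identifiable models on a compact subset of $\mathbb R^p$ that are continuous in total variation. The densities are positive, and the log likelihood ratios have an envelope with all exponential moments. The priors are the log-Lipschitz perturbations of a base prior of full support. No smoothness is assumed.

Suppose that, at an interior point, robustness at each fixed level fails with exponentially small probability, with an exponent that does not depend on the level. We prove that the model must then be regular near that point: after a continuous change of parameter, it is continuously differentiable in quadratic mean, with nonsingular Fisher information. We also prove a partial converse.

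If the base prior has a bounded density and gives no mass to the boundary, two lower bounds follow. No model in this class is uniformly robust at a rate faster than $1/\sqrt n$. A model in the class that beats this rate on typical data is not uniformly robust at all.

Outside the class, even $1/n$ is no barrier. For the uniform base prior on $[0,1]$, we construct a discontinuous model with moving support that attains the rate $\exp(-cn/\log^2 n)$. Its sample space is countable, and no model on a countable sample space attains an exponential rate.

Key words: Uniform robustness, Sample size, Nonregular, Differentiability in quadratic mean, Large deviations, Positive reach.

AMS Classification: 62F15, 62F35, 62F12.

## 1 Introduction

### 1.1 The general goal

Let $X_1,\dots,X_n$ be iid from $P_\theta$, with a jointly measurable density $f(x|\theta)$, where $\theta$ lies in a compact set $\Theta\subset\mathbb R^p$. Fix a prior $\pi_0$ with support $\Theta$ and a number $K>0$. Let $\Gamma$ consist of the priors proportional to $e^g\pi_0$, where $g$ is $K$-Lipschitz. For uniform $\pi_0$, this is the compact version of the class in Theorem 12 of DasGupta and Mukhopadhyay (1992).

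For a sample $x$ of size $n$, put
$$R_n(x)=\sup_B\Big[\sup_{\pi\in\Gamma}P(\theta\in B|x)-\inf_{\pi\in\Gamma}P(\theta\in B|x)\Big].$$
Let $m_n$ be the marginal law of the sample under $\pi_0$, and let $D_n$ be the $m_n$-essential supremum of $R_n$. *Uniform robustness* means that $D_n\to0$.

The *subuniform sample size* $n_0(c,\varepsilon)$ is the least positive integer such that, for all $n\ge n_0$, the event $\{R_n>c\}$ has probability at most $\varepsilon$ under every marginal arising from $\Gamma$. A lower bound on $n_0$ applies to every choice of the set of protected data.

In nonregular problems $\theta$ can often be estimated faster than $1/\sqrt n$. The $U[0,\theta]$ example suggests that robustness guarantees might improve accordingly. Our goal is to show that this is impossible under the following assumptions, which are in force except in Section 5.

**(A1)** The map $\theta\mapsto P_\theta$ is one-to-one and continuous in total variation.

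**(A2)** The densities are positive, and $|\log f(x|\theta)-\log f(x|\theta')|\le H(x)<\infty$ for all $x,\theta,\theta'$. Here $E_\theta e^{sH}<\infty$ for all $s>0$, for one and hence every $\theta$.

These assumptions cover the normal, Cauchy and double exponential location models on a compact set. They also allow jumps, cusps and nowhere differentiable likelihoods.

We need much less than uniform robustness. Define the *robustness exponent*
$$\kappa(\theta)=\inf_{c>0}\ \limsup_{n\to\infty}\ -\frac1n\log P_\theta^n(R_n>c).$$
Uniform robustness gives $\kappa\equiv\infty$. Our hypothesis will be only that $\kappa(\theta_0)>0$.

### 1.2 An illustrative example

Let $\Theta=[0,\frac12]$, with $\pi_0$ uniform. Let $f(x|\theta)$ equal $\frac32$ on $[\theta,\theta+\frac12]$ and $\frac12$ on the rest of $[0,1]$. Bayes estimates converge at the rate $1/n$ in models with jumps; see Ibragimov and Has'minskii (1981, Chapter V). On typical data, this model thus resembles $U[0,\theta]$.

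Fix an interior point $\theta_0$ and a small $\delta>0$. Consider the event that no observation is within $\delta$ of $\theta_0$ or of $\theta_0+\frac12$. On this event the likelihood is constant on $[\theta_0-\delta,\theta_0+\delta]$.

The event has probability $(1-4\delta)^n$ under every $\theta$. Given the event, each likelihood ratio with respect to $\theta_0$ therefore has mean one under $\theta_0$. With conditional probability at least $\frac12$, the $\pi_0$-average of these ratios is at most 2. The posterior is then at least $\frac12\pi_0$ on $[\theta_0-\delta,\theta_0+\delta]$. By Lemma 1 below, there is $c(\delta)>0$ with
$$P_{\theta_0}^n(R_n>c(\delta))\ge\tfrac12(1-4\delta)^n\quad\text{for all }n.$$
Hence $\kappa(\theta_0)=0$, and uniform robustness fails.

Here the bad samples can be written down. In general we shall find them by a fixed point argument.

### 1.3 Overview

Under (A1) and (A2), our conclusions are these.

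a. If $\kappa(\theta_0)>0$, then distributions close to $P_{\theta_0}$, in a sense made precise below, have a unique best fitting parameter.

b. At an interior point, this uniqueness forces the model to be regular in suitable coordinates. One further uniform integrability condition gives back $\kappa(\theta_0)>0$.

c. Suppose that $\pi_0$ has a bounded density and no mass on the boundary. Then any prescription $n_0(c,\varepsilon)\le a(c)+b\log(1/\varepsilon)$ forces $n_0(c,\varepsilon)$ to be at least of order $c^{-2}$.

The closest statistical results go in the opposite direction. DasGupta and Mukhopadhyay (1992) prove guarantees, and compute some exact rates, in particular models. Diaconis and Freedman (1990) prove posterior concentration for all multinomial samples. Smith and Rigat (2008) bound the distance between posteriors in terms of posterior concentration. We know of no earlier result that derives regularity of a model from insensitivity to the prior.

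The closest mathematical result is geometric. A closed topological submanifold of Euclidean space is $C^{1,1}$ if all points within a fixed distance of it have unique nearest points in it. This was indicated by Federer (1959) and proved by Lytchak (2005). Lieutier and Wintraecken (2024) give a proof by homology, whose way of identifying the dimension of a tangent space we follow. That theorem corresponds to conclusion b for a normal mean confined to a submanifold. A general model lies in no finite dimensional space of log likelihoods, and it need not be $C^{1,1}$ in quadratic mean.

Related ideas appear elsewhere. Vlasov (1961) applied fixed point theorems to sets with unique nearest points. Bauschke, Wang, Ye and Yuan (2009) study unique Bregman projections in finite dimensions. Mendelson (2008) connects uniqueness of projections with rates of learning.

### 1.4 Outline

Section 2 proves conclusion a, and Section 3 proves b. Section 4 gives the lower bounds on the sample size. Section 5 shows what is possible when the assumptions are dropped. Section 6 is a summary.

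## 2 Robustness and the best fitting parameter

### 2.1 Notation and two lemmas

Fix $\theta_0\in\Theta$ and write $P=P_{\theta_0}$. The expectation $E$, the norms $\|\cdot\|_s$ and the inner product $\langle u,v\rangle=Euv$ refer to $P$. The letter $C$ denotes positive constants that may change from line to line. Put
$$f_\theta=\frac{f(\cdot|\theta)}{f(\cdot|\theta_0)},\qquad\lambda_\theta=\log f_\theta,\qquad\bar\lambda_\theta=\frac1n\sum_{i=1}^n\lambda_\theta(x_i).$$
Thus $\lambda_{\theta_0}=0$ and $|\lambda_\theta|\le H$. By dominated convergence, $f_\theta$ and $\lambda_\theta$ are continuous in $\theta$ in every $L^s$, $s<\infty$.

For $q\in L^2$, define
$$L_q(\theta)=\langle q,\lambda_\theta\rangle,\qquad\|q\|_*=\max_\theta|L_q(\theta)|\le\|H\|_2\|q\|_2.$$
If $q$ is a density with respect to $P$, the maximizers of $L_q$ are its Kullback–Leibler projections on the model.

Let $KL(\theta,\theta')=\langle f_\theta,\lambda_\theta-\lambda_{\theta'}\rangle$. By Taylor's formula, this equals $\frac12E[e^Z(\lambda_\theta-\lambda_{\theta'})^2]$ for some $Z$ with $|Z|\le H$. The Cauchy–Schwarz inequality gives
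$$C^{-1}\|\lambda_\theta-\lambda_{\theta'}\|_1^2\le KL(\theta,\theta')\le C\|\lambda_\theta-\lambda_{\theta'}\|_4^2.\tag{1}$$

For a density $q$, let $\mathrm{Ent}(q)=Eq\log q$. For other positive $q$, let $\mathrm{Ent}(q)=\mathrm{Ent}(q/Eq)$. For densities we use the entropy inequality
$$\langle q,Z\rangle\le\mathrm{Ent}(q)+\log Ee^Z.\tag{2}$$

Let $\Pi(\cdot|x)$ be the posterior under $\pi_0$, and let $S_n(x)=\min_{m\in\Theta}\int|\theta-m|\,\Pi(d\theta|x)$.

**Lemma 1** *In any dominated model, $S_n/M_0\le R_n\le M_0S_n$, where $M_0$ depends only on $K$, $p$ and the diameter $d$ of $\Theta$.*

**Proof:** Let $Z=\int e^gd\Pi$. The posterior under the prior proportional to $e^g\pi_0$ is at variational distance $\frac12\int|e^g/Z-1|\,d\Pi$ from $\Pi$. Normalize $g$ to vanish at a point attaining $S_n$. The distance is then at most $Z^{-1}\int|e^g-1|\,d\Pi\le Ke^{2Kd}S_n$. This gives the upper bound.

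The same distance is at least $\frac12e^{-Kd}\int|g-\log Z|\,d\Pi$. Take $g$ to be $K$ times each coordinate in turn, and add. We obtain $m'\in\mathbb R^p$ with $\int|\theta-m'|\,d\Pi\le2pe^{Kd}R_n/K$. Replacing $m'$ by a nearest point of $\Theta$ at most doubles the integral. ∎

The lower bound uses only $p+1$ priors. Our results therefore hold for every subclass of $\Gamma$ containing those priors.

The next lemma supplies posterior concentration of the kind studied by Berk (1966). It needs no continuity of the individual likelihood functions.

**Lemma 2** *Let $\beta,\Lambda>0$. For all sufficiently small $\delta$, all $t\in\Theta$ and all $n$, the set $B=\{\theta\in\Theta:|\theta-t|<\delta\}$ satisfies*
$$P^n\Big(\Big|\frac1n\log\int_Be^{n\bar\lambda_\theta}\pi_0(d\theta|B)-\bar\lambda_t\Big|>\beta\Big)\le2e^{-\Lambda n}.$$

**Proof:** Let $\sigma=\pm\max\{1,(\Lambda+1)/\beta\}$. The function $Ee^{\sigma(\lambda_\theta-\lambda_t)}$ is continuous on $\Theta^2$ and equals one on the diagonal. For small $\delta$, it is therefore at most $e$ when $|\theta-t|<\delta$. By Jensen's inequality,
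$$E\Big(\int_Be^{n(\bar\lambda_\theta-\bar\lambda_t)}\pi_0(d\theta|B)\Big)^\sigma\le e^n.$$
Apply Markov's inequality for both signs of $\sigma$. ∎

Cover $\Theta$ by such sets $B_1,\dots,B_N$, with centers $t_1,\dots,t_N$. There is then a set $\Omega_n$ of samples, with $P^n(\Omega_n^c)\le2Ne^{-\Lambda n}$, on which
$$\Pi(B_l|x)\le\pi_0(B_{l'})^{-1}\exp\{n(\bar\lambda_{t_l}-\bar\lambda_{t_{l'}}+2\beta)\}\quad\text{for all }l,l'.\tag{3}$$

### 2.2 Uniqueness

Let $\mathcal Q$ be the set of measurable $q$ with $A^{-1}e^{-H}\le q\le Ae^H$ for some constant $A$. Put
$$\mathcal N=\{q\in\mathcal Q:\mathrm{Ent}(q)<\kappa(\theta_0)\}.$$

**Theorem 1** *Under (A1) and (A2), the function $L_q$ has exactly one maximizer for every $q\in\mathcal N$.*

**Discussion.** Sampling from a density $q$ with two maximizers does not prove this, because sampling fluctuations may break the tie. We instead perturb $q$ so as to repel the posterior from any proposed location. Brouwer's theorem then gives a sample whose posterior cannot concentrate anywhere.

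**Proof of Theorem 1:** Normalize $q$ to be a density, and suppose that $a\ne b$ both maximize $L_q$. Choose $\gamma$ with $\mathrm{Ent}(q)<\gamma<\kappa(\theta_0)$.

*Step 1. Repelling densities.* Let $\rho=\min_{m\in\Theta}\max\{KL(m,a),KL(m,b)\}$, which is positive. With $G=\{H\le M\}$, put
$$v_m=\Big(\frac q{\langle q,1_G\rangle}-\frac{f_m}{P_m(G)}\Big)1_G,\qquad q^m=q+sv_m\qquad(m\in\Theta).$$
As $M\to\infty$, we have $v_m\to q-f_m$ in $L^2$, uniformly in $m$. Fix $M$ so that $\|v_m-(q-f_m)\|_*\le\rho/4$ for all $m$.

Now $Ev_m=0$ and $|v_m|\le Cq$. We may thus fix $s>0$ so that every $q^m$ is a density with $q/2\le q^m\le2q$ and $\mathrm{Ent}(q^m)<\gamma$.

Given $m$, suppose for instance that $KL(m,a)\ge\rho$. Since $L_q(a)\ge L_q(m)$, we have $L_{q-f_m}(a)-L_{q-f_m}(m)\ge\rho$. Consequently, for every $m$,
$$\max L_{q^m}-L_{q^m}(m)\ge s\rho/2=:9\beta.\tag{4}$$

*Step 2. A family of samples.* Choose $\delta$ small enough for Lemma 2, with this $\beta$ and with $\Lambda=2+2\log(2\|q\|_2)$. Require also that $|\theta-\theta'|\le2\delta$ imply
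$$\|q^\theta-q^{\theta'}\|_*\le\beta/3,\qquad\sup_m|L_{q^m}(\theta)-L_{q^m}(\theta')|\le\beta.\tag{5}$$
Take $B_j,t_j$ as in (3), and write $q_j=q^{t_j}$.

The $q_j$ agree outside $G$. Hence we can take iid vectors $(X_i^1,\dots,X_i^N)$, $1\le i\le n$, such that $X_i^j$ has density $q_j$ and the entries of each vector are either all equal or all in $G$.

An *assignment* is a nondecreasing map $j(\cdot)$ from $\{1,\dots,n\}$ to $\{1,\dots,N\}$. It determines the sample $x_i=X_i^{j(i)}$. There are at most $(n+1)^N$ assignments. With probability tending to one, all of them satisfy
$$x\in\Omega_n,\qquad\max_l\Big|\bar\lambda_{t_l}-\frac1n\sum_iL_{q_{j(i)}}(t_l)\Big|\le\beta,\qquad\prod_iq_{j(i)}(x_i)\le e^{n\gamma}.\tag{6}$$
Indeed, for a given assignment, the Cauchy–Schwarz inequality shows that the first condition fails with probability at most $(2\|q\|_2)^nP^n(\Omega_n^c)^{1/2}\le\sqrt{2N}e^{-n}$. The other two fail with uniformly exponentially small probability, by Chernoff's bound. Only finitely many laws are involved, and all have exponential moments.

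*Step 3. A fixed point.* Fix an outcome for which (6) holds for all assignments. For a probability vector $w\in\mathbb R^N$, divide $(0,n]$ into consecutive intervals $I_1,\dots,I_N$, open on the left, of lengths $nw_1,\dots,nw_N$. Let $\Pi_w$ be the posterior formed from $\pi_0$ and the log likelihood
$$\sum_{i,j}\mathrm{length}\big((i-1,i]\cap I_j\big)\,\lambda_\theta(X_i^j).\tag{7}$$
Let $(\psi_j)$ be a continuous partition of unity on $\Theta$, with $\psi_j=0$ outside $B_j$. The map $w\mapsto(\int\psi_j\,d\Pi_w)_j$ is continuous from the simplex to itself. Let $w$ be a fixed point.

Define $j(i)$ by $i\in I_{j(i)}$, and let $x$ be the resulting sample. Its log likelihood differs from (7) at no more than $N$ indices $i$, and by at most $2M$ at each. Therefore
$$\Pi_w\le e^{4NM}\,\Pi(\cdot|x).\tag{8}$$

*Step 4. This sample is not robust.* Suppose that $R_n(x)\le c$. By Lemma 1, some $m\in\Theta$ has $\Pi(|\theta-m|\ge\delta\,|\,x)\le M_0c/\delta$. The fixed point equation, (5) and (8) give
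$$\Big\|\sum_jw_jq_j-q^m\Big\|_*\le\int\sum_j\psi_j(\theta)\|q_j-q^m\|_*\,\Pi_w(d\theta)\le\frac\beta3+Cc,$$
where $C$ does not depend on $n$ or on the outcome. Fix $c>0$ with $Cc\le\beta/3$ and $M_0c/\delta\le\frac12$.

The number of $i$ with $j(i)=j$ is within one of $nw_j$. For large $n$, (6) therefore gives $|\bar\lambda_{t_l}-L_{q^m}(t_l)|\le2\beta$ for every $l$.

By (5), each $B_l$ meeting $\{|\theta-m|<\delta\}$ has $\bar\lambda_{t_l}\le L_{q^m}(m)+3\beta$. Some $l'$ has $\bar\lambda_{t_{l'}}\ge\max L_{q^m}-3\beta$. By (3) and (4),
$$\tfrac12\le\Pi(|\theta-m|<\delta\,|\,x)\le Ce^{-n\beta}.$$
This is false for large $n$. Hence $R_n(x)>c$.

*Step 5. Change of measure.* For large $n$, some fixed assignment satisfies both (6) and $R_n>c$ with probability at least $\frac12(n+1)^{-N}$. The last condition in (6) gives
$$P^n(R_n>c)\ge\tfrac12(n+1)^{-N}e^{-n\gamma}.$$
Thus $\kappa(\theta_0)\le\gamma$, a contradiction. ∎

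## 3 Regularity

### 3.1 A necessary condition

A *chart* at an interior point $\theta_0$ is a homeomorphism $z\mapsto\theta(z)$ from an open ball $O\subset\mathbb R^p$, centered at 0, onto an open neighborhood of $\theta_0$, with $\theta(0)=\theta_0$. We write $\lambda_z$, $f_z$, $E_z$ and $L_q(z)$ for the quantities at $\theta(z)$. For $h\ne0$ with $z\pm h\in O$, put
$$Y_{z,h}=\frac{\lambda_{z+h}+\lambda_{z-h}-2\lambda_z}{|h|^2}.$$

**Theorem 2** *Assume (A1) and (A2). Let $\theta_0$ be an interior point of $\Theta$ with $\kappa(\theta_0)>0$. Then there are a chart at $\theta_0$ and a constant $C$ with the following properties, for all $z,z',z\pm h\in O$ and $y>0$.*

*a. $E|\lambda_z-\lambda_{z'}|\ge|z-z'|/C$, and $P(|\lambda_z-\lambda_{z'}|>y|z-z'|)\le Ce^{-y/C}$.*

*b. $P(Y_{z,h}>y)\le Ce^{-y/C}$, and $E_z|Y_{z,h}|\le C$.*

*c. The map $z\mapsto\sqrt{f_z}$ is continuously differentiable in $L^2$, and the Fisher information is nonsingular throughout $O$.*

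**Discussion.** The hypothesis prescribes no rate at which $R_n$ goes to zero. The conclusion is the usual condition for local asymptotic normality, and it holds at every point of a neighborhood.

The change of parameter cannot be avoided. By Theorem 3 below, the model $N(g(\theta),1)$ on $[0,1]$ has $\kappa>0$ at interior points for every continuous strictly increasing $g$, however rough.

We prepare for the proof. For $q\in\mathcal N$, let $T(q)$ be the maximizer given by Theorem 1. Unique maximizers on a compact set are stable under uniform convergence, so $T$ is continuous for $\|\cdot\|_*$.

Fix $r_0\in(0,\frac12]$ with $4r_0^2+2r_0<\kappa(\theta_0)$. Fix a closed ball $B\subset\Theta$ about $\theta_0$ on which $\|f_\theta-1\|_2\le r_0/2$. For an event $F$ of positive probability, put
$$u_F=\frac{1_F}{P(F)\log(e/P(F))}.$$
These functions have three properties.

**(i)** $\|u_F\|_*\le\langle u_F,H\rangle\le1+\log Ee^H$. This follows from (2).

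**(ii)** If $g\in\mathcal Q$, $\|g-1\|_2\le r_0$ and $0\le r\le r_0$, then $g+ru_F\in\mathcal N$.

Indeed, $\mathrm{Ent}(g)\le\mathrm{Var}(g)/(Eg)^2\le4r_0^2$. After normalization, $g+ru_F$ is a mixture of $g/Eg$ and $1_F/P(F)$. The second weight is at most $2r/\log(e/P(F))$. By convexity, the entropy is at most $4r_0^2+2r_0$.

**(iii)** If $\langle u_F,Z\rangle\le b$ for all $F$, then $P(Z>y)\le e^{1-y/b}$ for $y>0$. To see this, take $F=\{Z>y\}$. For $b=0$, the bound is read as zero.

In particular, $f_\theta\in\mathcal N$ and $T(f_\theta)=\theta$ for $\theta\in B$.

Call a map $\phi:U\to\mathcal N$ *essential* if it satisfies the following conditions: $U$ is a closed $p$-dimensional ball, $\phi$ is continuous in $L^2$, and $T\circ\phi$ omits $\theta_0$ on $\partial U$ and has nonzero Brouwer degree at $\theta_0$. The map $\theta\mapsto f_\theta$ on $B$ is essential.

**Lemma 3** *If $\phi$ is essential, there is $r>0$ with the following property. Whenever $|\theta-\theta_0|\le r$, $\|u\|_*\le r$ and $\phi(U)+u\subset\mathcal N$, some $\zeta\in U$ satisfies $T(\phi(\zeta)+u)=\theta$.*

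**Proof:** By continuity of $T$ and compactness of $U$, the map $T(\phi(\cdot)+u)$ tends uniformly to $T\circ\phi$ as $\|u\|_*\to0$. The degree is unchanged by small changes in the map and in the target point. ∎

The next lemma shows that finitely many averages control the whole log likelihood.

**Lemma 4** *There are $t_1,\dots,t_N\in B$ such that, with $\eta(Z)=\max_j|\langle f_{t_j},Z\rangle|$, every difference $Z=\lambda_{\theta'}-\lambda_\theta$ with $\theta,\theta'$ sufficiently near $\theta_0$ satisfies*
$$\|Z\|_8\le C\eta(Z),\qquad\|Z\|_8\le C\|Z\|_1.$$

**Proof:** Take a fine partition of unity $(\psi_j)$ on $B$, and points $t_j$ in the supports of the $\psi_j$. Put $\phi(\theta)=\sum_j\psi_j(\theta)f_{t_j}$. Then $T\circ\phi$ is uniformly close to the identity, so $\phi$ is essential.

By (i), (ii) and Lemma 3, there is $r>0$ such that, for every $F$ and every $\theta$ in a fixed neighborhood of $\theta_0$, some $\zeta$ has $T(\phi(\zeta)+ru_F)=\theta$. Comparing $\theta'$ with this maximizer gives
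$$r\langle u_F,Z\rangle\le-\langle\phi(\zeta),Z\rangle\le\eta(Z).$$
Exchanging $\theta$ and $\theta'$ gives the same bound for $-Z$. The first assertion follows from (iii).

The second follows from the first, because $\eta(Z)\le C\|Z\|_2\le C\|Z\|_1^{3/7}\|Z\|_8^{4/7}$. ∎

We now reduce the number of averages to $p$. Let $\mathcal V$ be the space of measurable $v$ for which $ve^H$ is bounded. It is dense in $L^2$.

**Lemma 5** *There are a $p$-dimensional subspace $V\subset\mathcal V$ and a closed ball $U\subset V$ about 0 such that $w\mapsto1+w$ is essential on $U$. Moreover, $|w|\le\frac12e^{-H}$ and $\|w\|_2\le r_0/2$ for $w\in U$.*

**Proof:** Let $\mathcal T$ be the set of weak $L^2$ limits of sequences $\lambda_{\theta_k}/s_k$, where $\theta_k\to\theta_0$ and $s_k>0$. Let $\mathcal S$ be its closed linear span, and let $\mathrm{pr}$ be the orthogonal projection on $\mathcal S$.

By Lemma 4, for $\theta$ near $\theta_0$,
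$$\|f_\theta-1-\lambda_\theta\|_2\le\|e^H\|_4\|\lambda_\theta\|_8^2\le C\|\lambda_\theta\|_2^2.$$
Weakly convergent sequences are bounded, so $(f_{\theta_k}-1)/s_k$ has the same weak limit as $\lambda_{\theta_k}/s_k$. Every $\tau\in\mathcal T$ therefore satisfies
$$E\tau=0,\qquad\|\tau\|_2\le C\eta(\tau),\qquad\langle q,\tau\rangle\le0\ \text{ whenever }T(q)=\theta_0.\tag{9}$$

*Step 1. For each $v\in\mathcal V$, there is $\tau_v\in\mathcal T$ with*
$$\langle\tau_v-v,\tau\rangle\le0\quad\text{for all }\tau\in\mathcal T.\tag{10}$$

For small $s>0$, Lemma 3 gives $\theta_s\in B$ with $T(f_{\theta_s}-sv)=\theta_0$. Comparing $\theta_s$ with this maximizer gives
$$KL(\theta_s,\theta_0)\le s\|v\|_\infty\|\lambda_{\theta_s}\|_1.$$
By (1), $\|\lambda_{\theta_s}\|_1=O(s)$. Hence $\theta_s\to\theta_0$ by (A1) and compactness, and $\|\lambda_{\theta_s}\|_2=O(s)$ by Lemma 4.

Let $\tau_v$ be a weak limit of $\lambda_{\theta_s}/s$ along a sequence $s\to0$. By (9), $\langle f_{\theta_s}-1-sv,\tau\rangle\le0$. Divide by $s$ and pass to the limit.

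*Step 2. If $v\in L^2$ and $\langle v,\tau\rangle\le0$ for all $\tau\in\mathcal T$, then $\mathrm{pr}\,v=0$.*

Take $v'\in\mathcal V$. By (10),
$$\|\tau_{v'}\|_2^2\le\langle v',\tau_{v'}\rangle\le\langle v'-v,\tau_{v'}\rangle,$$
so $\|\tau_{v'}\|_2\le\|v'-v\|_2$. Also $\langle v',\tau\rangle\ge\langle\tau_{v'},\tau\rangle$ for each $\tau\in\mathcal T$. Letting $v'\to v$ gives $\langle v,\tau\rangle\ge0$, as required.

Together with (9), this shows that
$$T(q)=\theta_0\quad\text{implies}\quad\mathrm{pr}\,q=0.\tag{11}$$

*Step 3. The space $\mathcal S$ is finite dimensional.*

By (10) and Step 2, $\tau_v=\mathrm{pr}\,v$. Thus the linear space $\mathrm{pr}\,\mathcal V$ lies in $\mathcal T$. By the middle assertion of (9), its dimension is at most $N$. It is dense in $\mathcal S$, so it equals $\mathcal S$.

Choose a subspace $V\subset\mathcal V$ that $\mathrm{pr}$ maps isomorphically onto $\mathcal S$. Choose a ball $U\subset V$ small enough to satisfy the stated bounds. Since $\mathrm{pr}\,1=0$, (11) gives $T(1+w)\ne\theta_0$ for $w\in U\setminus\{0\}$.

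*Step 4. We have $\mathrm{pr}\,f_\theta\ne0$ for all $\theta\ne\theta_0$ near $\theta_0$.*

Otherwise, take exceptions $\theta_k\to\theta_0$ such that $\lambda_{\theta_k}/\|\lambda_{\theta_k}\|_2$ has a weak limit $\tau\in\mathcal S$. This is also the weak limit of $(f_{\theta_k}-1)/\|\lambda_{\theta_k}\|_2$, which is orthogonal to $\mathcal S$. Hence $\tau=0$. But Lemma 4 gives $\eta(\tau)\ge1/C$.

*Step 5. Dimension and degree.*

Define $\sigma(\theta)\in V$ by $\mathrm{pr}\,\sigma(\theta)=\mathrm{pr}\,f_\theta$. This map is continuous and vanishes at $\theta_0$. By Step 4, it sends a sufficiently small sphere $\Sigma$ about $\theta_0$ into $U\setminus\{0\}$.

By (ii) and (11), the homotopy
$$T\big((1-s)f_\theta+s(1+\sigma(\theta))\big),\qquad\theta\in\Sigma,\quad0\le s\le1,$$
is defined and omits $\theta_0$. So the inclusion of $\Sigma$ in $\mathbb R^p\setminus\{\theta_0\}$ is homotopic to $\sigma$ followed by $w\mapsto T(1+w)$.

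The inclusion induces an isomorphism of the reduced homology groups $\widetilde H_{p-1}\cong\mathbb Z$. Hence $w\mapsto T(1+w)$ maps $\widetilde H_{p-1}(U\setminus\{0\})$ onto $\mathbb Z$. The set $U\setminus\{0\}$ deformation retracts onto the sphere $\partial U$. It follows that $\dim V=p$ and that the degree is $\pm1$. ∎

**Proof of Theorem 2:** Let $w_1,\dots,w_p$ be a basis of $V$, and write $\hat w$ for the coordinate vector of $w\in V$. Define
$$\xi(\theta)=\big(\langle w_1,\lambda_\theta\rangle,\dots,\langle w_p,\lambda_\theta\rangle\big).$$

*Step 1. The chart.* Choose a small open neighborhood $W\subset B$ of $\theta_0$ and a small $r_1>0$. Consider the functions
$$q=f_\vartheta+ru_F,\qquad\vartheta\in W,\quad r\in\{0,r_1\},\quad P(F)>0.\tag{12}$$
By (ii), $q+U\subset\mathcal N$. By (i), $\|q-1\|_*$ is uniformly small. Lemmas 3 and 5 show that, for each such $q$ and each $\theta\in W$, some $w\in U$ has $T(q+w)=\theta$. That is,
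$$L_q(\theta')-L_q(\theta)<-\hat w\cdot\big(\xi(\theta')-\xi(\theta)\big)\quad\text{for all }\theta'\ne\theta.\tag{13}$$

If two points of $W$ had the same value of $\xi$, then (13) would make $L_q$ strictly larger at each than at the other. So $\xi$ is one-to-one on $W$. By invariance of domain, it is a homeomorphism onto an open set containing 0. Its inverse, restricted to a ball $O$, is our chart.

In this chart, (13) provides a supporting hyperplane at each point, with uniformly bounded slope. Thus *all the functions $L_q$ with $q$ as in (12) are concave on $O$, and they have a common Lipschitz constant.*

*Step 2. Part a.* The first inequality holds because the $w_i$ are bounded. Subtracting $L_1$ from $L_{1+r_1u_F}$ gives $|\langle u_F,\lambda_z-\lambda_{z'}\rangle|\le C|z-z'|$ for every $F$. The second inequality follows from (iii).

*Step 3. Part b.* We have
$$-|h|^2E_zY_{z,h}=KL(\theta(z),\theta(z+h))+KL(\theta(z),\theta(z-h)).\tag{14}$$
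By (1) and part a, $-E_zY_{z,h}\le C$. Concavity of $L_q$ for $q=f_z+r_1u_F$ gives
$$r_1\langle u_F,Y_{z,h}\rangle\le-E_zY_{z,h}\le C.$$
The tail bound follows from (iii). Finally, $E_z|Y_{z,h}|\le2\|e^H\|_2\|Y_{z,h}^+\|_2-E_zY_{z,h}\le C$.

*Step 4. Part c.* Put $\Delta=|h|^2Y_{z,h}$. By parts a and b,
$$E\Delta^2\le(E_z|\Delta|)^{1/2}\big(Ee^H|\Delta|^3\big)^{1/2}\le C|h|^{5/2}.$$

We use the following classical result; see Stein (1970, Chapter V, Section 4). Let $g$ be bounded and continuous on $\mathbb R^p$, with second differences at most $M|h|^{5/4}$ in absolute value. Then $g$ is $C^1$. Its gradient is bounded and Hölder of order $\frac14$, with constants at most $C_p(M+\sup|g|)$.

Apply this to $\langle v,\lambda_z\rangle$ times a fixed smooth cutoff, for $\|v\|_2\le1$. The gradient is linear and bounded in $v$. On a smaller ball $O$, the Riesz representation theorem therefore gives $\dot\lambda_z\in(L^2)^p$ with
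$$\|\lambda_{z+h}-\lambda_z-h\cdot\dot\lambda_z\|_2\le C|h|^{5/4},\qquad\|\dot\lambda_z-\dot\lambda_{z'}\|_2\le C|z-z'|^{1/4}.$$

By part a, the difference quotients of $\lambda_z$ are bounded in $L^8$, and hence so is $\dot\lambda_z$. By interpolation, $\lambda_z$ is $C^1$ in $L^4$. Taylor's formula and (A2) now show that $\sqrt{f_z}=e^{\lambda_z/2}$ is $C^1$ in $L^2$, with derivative $\frac12\sqrt{f_z}\,\dot\lambda_z$.

Part a also gives $\|h\cdot\dot\lambda_z\|_1\ge|h|/C$. The information matrix $E_z\dot\lambda_z\dot\lambda_z^{\top}$ is therefore nonsingular. ∎

### 3.2 A sufficient condition

**Theorem 3** *Assume (A1) and (A2). Suppose that a chart at the interior point $\theta_0$ has properties a and b of Theorem 2, and that*
$$\lim_{M\to\infty}\ \sup_{z,h}E_z\big[|Y_{z,h}|\,1\{|Y_{z,h}|>M\}\big]=0.\tag{15}$$
*Then $\kappa(\theta_0)>0$.*

**Discussion.** The only gap between Theorems 2 and 3 is the gap between boundedness in $L^1$ and uniform integrability.

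In particular, suppose that the log likelihood is $C^2$ near $\theta_0$ and the information at $\theta_0$ is nonsingular. Theorem 3 then applies if the first two derivatives have an envelope with some finite exponential moment. Thus $\kappa>0$ in the usual smooth models satisfying (A1) and (A2). This includes the Cauchy model, whose likelihood can be multimodal.

**Proof of Theorem 3:**

*Step 1. Concavity.* By (14), (1) and property a, there is $\omega>0$ with $E_zY_{z,h}\le-4\omega$ for all $z,h$. By (15), we can fix $M$ so that $Z=\max(Y_{z,h},-M)$ always has $E_zZ\le-3\omega$. By property b, the variables $|Z|$ have a uniformly bounded exponential moment under $P$.

Shrink $O$ so that the chart is uniformly continuous and $|EZ-E_zZ|\le\|f_z-1\|_2\|Z\|_2\le\omega$. For a small fixed $s>0$, we then have $\log Ee^{sZ}\le-\frac32s\omega$.

Let $0<\gamma\le s\omega/2$, and let $\mathcal E$ be the set of bounded densities with entropy at most $\gamma$. By (2), $\langle q,Y_{z,h}\rangle\le-\omega$ for $q\in\mathcal E$. Therefore
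$$L_q(z)+L_q(z')\le2\max L_q-\omega|z-z'|^2/4\qquad(z,z'\in O).\tag{16}$$

*Step 2. Near maximizers.* Apply (2) to $\pm\sigma(\lambda_\theta-E\lambda_\theta)$, for $0<\sigma\le1$. This gives $\|q-1\|_*\le\gamma/\sigma+C\sigma$ on $\mathcal E$. Outside $\theta(O)$, the function $L_1=-KL(\theta_0,\cdot)$ is bounded above by a negative constant. We may thus fix $\gamma$ so small that the same is true of $L_q$, uniformly over $q\in\mathcal E$. Note that $\max L_q\ge L_q(\theta_0)=0$.

Now let $c>0$ and $r=c/(3M_0)$. By the preceding paragraph and (16), there is $\beta>0$ such that
$$\mathrm{diam}\{\theta:L_q(\theta)\ge\max L_q-4\beta\}\le r\qquad(q\in\mathcal E).\tag{17}$$

The functions $L_q$, $q\in\mathcal E$, are equicontinuous. This follows by applying (2) to large multiples of $\lambda_\theta-\lambda_{\theta'}$. Choose $\delta\le r$ so that they vary by at most $\beta$ over distances at most $\delta$, and so that Lemma 2 holds with $\Lambda=\gamma$. Take $B_l,t_l$ as in (3).

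*Step 3. The probability bound.* Call $l$ *leading* if $\bar\lambda_{t_l}\ge\bar\lambda_{t_j}-3\beta$ for all $j$. Suppose that $|t_l-t_{l'}|>r$, and let $F$ be the event that both $l$ and $l'$ are leading. We use the conditioning argument of Csiszár (1984).

If $P^n(F)>0$, let $q$ be the density of $X_1$ given $F$. By symmetry, $E(\bar\lambda_t|F)=L_q(t)$. If $q$ belonged to $\mathcal E$, both $t_l$ and $t_{l'}$ would lie in the set in (17), which is impossible. By superadditivity of relative entropy,
$$-\log P^n(F)\ge n\,\mathrm{Ent}(q)>n\gamma.$$

Outside a set of probability at most $(N^2+2N)e^{-n\gamma}$, then, (3) holds and all leading centers are within $r$ of each other. By (3), the other $B_l$ have total posterior mass $O(e^{-n\beta})$. For large $n$, this gives $S_n\le3r$ and hence $R_n\le c$. Since $\gamma$ does not depend on $c$, we have $\kappa(\theta_0)\ge\gamma$. ∎

### 3.3 A location family

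**Corollary 1** *Let $f(x|\theta)\propto\exp(-|x-\theta|^\alpha)$, where $\alpha>0$ and $\theta$ lies in a compact interval. At an interior point, $\kappa>0$ if and only if $\alpha>1$.*

**Proof:** Assumptions (A1) and (A2) hold. The envelope $H$ can be taken bounded for $\alpha\le1$, and of order $1+|x|^{\alpha-1}$ for $\alpha>1$. Take $\theta_0=0$.

For $\alpha>1$, use the chart $z=\theta$. The map $z\mapsto\lambda_z$ is $C^1$ in $L^1$, with a nonzero derivative bounded by $C(1+|x|^{\alpha-1})$. This gives property a. The variable $Y_{z,h}$ is an average of translates of $-\alpha(\alpha-1)|x|^{\alpha-2}$. It is therefore nonpositive, and bounded in $L^s(P_z)$ for some $s>1$. Theorem 3 applies.

For $\alpha<1$, suppose that $\kappa(0)>0$. Property a gives, for $\theta$ near 0,
$$P(|\lambda_\theta|>yE|\lambda_\theta|)\le Ce^{-y/C}.$$
But $E|\lambda_\theta|=O(|\theta|)$, while $|\lambda_\theta|\ge|\theta|^\alpha/C$ on $\{|x|\le|\theta|/4\}$. This event has probability of order $|\theta|$, which contradicts the bound as $\theta\to0$.

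For $\alpha=1$, consider samples with no point in $[-\delta,\delta]$ and exactly $\lfloor n/2\rfloor$ negative points. They have probability at least $e^{-n\delta}/(n+1)$. Their log likelihood is concave, with slope 0 or 1 on $[-\delta,\delta]$. On that interval, the posterior is thus at least a fixed multiple of $\pi_0$. Lemma 1 gives $\kappa(0)\le\delta$ for every small $\delta$. ∎

**Remark.** The Fisher information in this family is finite for every $\alpha>\frac12$. So a positive exponent demands more than ordinary regularity. The case $\alpha=1$ has properties a, b and c, which shows that (15) cannot simply be omitted from Theorem 3.

## 4 Lower bounds on the sample size

**Theorem 4** *Assume (A1) and (A2). Let $\pi_0$ have a bounded Lebesgue density, with $\pi_0(\partial\Theta)=0$.*

*a. Every interior point $\theta_0$ with $\kappa(\theta_0)>0$ has a neighborhood $W$ such that, for all $n$ and $0<y\le1$,*
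$$\int_WP_\theta^n\big(R_n\le y/\sqrt n\big)\,\pi_0(d\theta)\le Cy^{p/(2p+1)}.$$

*b. Suppose that $n_0(c,\varepsilon)\le a(c)+b\log(1/\varepsilon)$ for all $c>0$ and $0<\varepsilon<1$, where $a(c)$ is finite and $b$ is a constant. Then for each $\varepsilon\in(0,1)$ there is $A_\varepsilon>0$ with $n_0(c,\varepsilon)\ge A_\varepsilon/c^2$ for all $c>0$.*

*c. Without further hypotheses, $\liminf\sqrt n\,D_n>0$.*

*d. If $\sqrt n\,R_n\to0$ in $m_n$-probability, then $\kappa=0$ throughout the interior of $\Theta$, and $\liminf D_n>0$.*

**Discussion.** The order in parts b and c is attained. For a normal mean with uniform $\pi_0$ on a cube, each posterior coordinate is a truncated normal with variance at most $1/n$. Lemma 1 then gives $D_n=O(1/\sqrt n)$. The rate found by DasGupta and Mukhopadhyay for the normal model is thus the best possible in the whole class.

Part d says that the behavior in Section 1.2 is general. Within this class, a faster rate on typical data rules out any guarantee for all data.

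**Proof of Theorem 4:**

a. Let $W=\theta(O)$, for the chart of Theorem 2, and let $0<s\le1$. By (1) and property a, $KL(\theta(z),\theta(z'))\le C|z-z'|^2$. By Pinsker's inequality, we can divide $W$ into at most $C(\sqrt n/s)^p$ Borel cells $W_j$, in each of which the laws $P_\theta^n$ are within variational distance $s$. Choose $t_j\in W_j$.

Let $\hat\theta$ be the posterior mean, and put $r=2M_0y/(s\sqrt n)$. Write $\Pr$ for the joint law of the parameter and the sample under $\pi_0$. Since $\int|\theta-\hat\theta|\,d\Pi\le2S_n\le2M_0R_n$, Markov's inequality gives
$$\Pr\big(R_n\le y/\sqrt n,\ |\theta-\hat\theta|>r\big)\le s.$$
On the other hand, Fubini's theorem and the bound on the prior density give
$$\begin{aligned}\Pr(\theta\in W,\ |\theta-\hat\theta|\le r)&\le s+\sum_j\int_{W_j}P_{t_j}^n(|\theta-\hat\theta|\le r)\,\pi_0(d\theta)\\&\le s+C(\sqrt n/s)^pr^p\le s+C(y/s^2)^p.\end{aligned}$$
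Add the two bounds and take $s=y^{p/(2p+1)}$.

b. We may assume that $b>0$. The hypothesis gives $m_n(R_n>c)\le e^{-(n-a(c))/b}$ for $n>a(c)$.

Fix any $\theta_0$ and apply Lemma 2 with $t=\theta_0$. Outside a set of $P^n$-probability at most $2e^{-\Lambda n}$, we have $dm_n/dP^n\ge e^{-n\beta}/C$. Hence
$$P^n(R_n>c)\le2e^{-\Lambda n}+Ce^{n\beta}m_n(R_n>c).$$
Since $\beta$ and $\Lambda$ are arbitrary, $\kappa\ge1/b$ everywhere.

Take a compact subset of the interior with prior mass greater than $(1+\varepsilon)/2$. Cover it by finitely many neighborhoods from part a. For a small enough $y>0$, we obtain $m_n(R_n\le y/\sqrt n)<1-\varepsilon$ for every $n$. Thus $n_0(c,\varepsilon)>y^2/c^2$.

c. Suppose that $\sqrt n\,D_n\to0$ along a subsequence. The laws $m_n$ and $P_\theta^n$ are equivalent, so $\kappa\equiv\infty$. Part a, applied along the subsequence, gives $\pi_0(W)\le Cy^{p/(2p+1)}$ for every $y\in(0,1]$. This contradicts $\pi_0(W)>0$.

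d. If $\kappa(\theta_0)>0$ at an interior point, the integral in part a tends to $\pi_0(W)$ for every $y$. This gives the same contradiction. So $\kappa(\theta_0)=0$. Some $c>0$ therefore has $P_{\theta_0}^n(R_n>c)>0$ for all large $n$, and $\liminf D_n\ge c$. ∎

## 5 Moving supports

The model $U[0,\theta]$, $1\le\theta\le2$, satisfies (A1). For uniform $\pi_0$, its posterior is proportional to $\theta^{-n}$ on an interval, so Lemma 1 gives $D_n=O(1/n)$. Thus (A2) cannot be dropped from Theorem 4. If continuity is dropped as well, one can go far beyond $1/n$.

**Theorem 5** *Let $\Theta=[0,1]$, with $\pi_0$ uniform.*

*a. There is an identifiable model on a countable sample space with $D_n\le\exp(-cn/\log^2n)$, for some $c>0$ and all large $n$.*

*b. Every model on a countable sample space has $D_n\ge e^{-o(n)}$.*

**Discussion.** In $U[0,\theta]$, the data exclude small values of $\theta$, and the likelihood penalizes large ones. The construction repeats this mechanism on each block of binary digits. The resulting model violates (A2), and it is discontinuous at dyadic rationals.

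**Proof of Theorem 5:**

a. Fix a binary expansion of each $\theta$, and cut it into blocks of lengths $2,4,8,\dots$. Read the $k$th block as an integer $b_k\in\{0,\dots,2^{2^k}-1\}$.

One observation is the sequence $(b_kZ_k)_{k\ge1}$, where the $Z_k$ are independent Bernoulli variables with means $p_k=(k+1)^{-2}$. Almost surely, only finitely many entries are nonzero. So the sample space is countable. The law of an observation determines every $b_k$, so the model is identifiable.

The blocks are independent and uniform under $\pi_0$, and they remain independent under the posterior. If some observation has a nonzero $k$th entry, then $b_k$ is known. Otherwise,
$$\Pi(b_k\ne0\,|\,x)\le2^{2^k}(1-p_k)^n\le2^{2^k}e^{-np_k}.$$

Let $m$ be the largest integer with $2^m\le np_m$. Then $2^m$ is of order $n/\log^2n$. For every possible sample, one value of $(b_1,\dots,b_m)$ has posterior probability at least $1-m(2/e)^{2^m}$. Hence
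$$S_n\le2^{-2^m}+m(2/e)^{2^m}.$$
Apply Lemma 1.

b. Choose a sample point $x$ for which $g(\theta)=P_\theta(\{x\})$ is not almost everywhere zero. The sample $(x,\dots,x)$ has positive marginal probability. Its posterior density is at most $(\operatorname{ess\,sup}g)^n/\int g^n$. This is $e^{o(n)}$, because $(\int g^n)^{1/n}\to\operatorname{ess\,sup}g$.

A density bounded by $M$ has mean absolute deviation at least $1/(4M)$ about any point. Lemma 1 finishes the proof. ∎

## 6 Summary

Under (A1) and (A2), a robustness guarantee with a positive exponent makes a model regular near an interior point, in coordinates given by $p$ averages of its log likelihood. For base priors with a bounded density and no boundary mass, the normal rate $1/\sqrt n$ is consequently the best possible uniform rate in this class. The $1/n$ rate of $U[0,\theta]$ has no counterpart there. With a moving support and a discontinuous parametrization, nearly exponential rates are possible.

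We have not treated noncompact parameter sets. Nor have we closed the gap between the $L^1$ bound in Theorem 2 and condition (15). The fastest uniform rate for continuous, identifiable models with moving support is also left open.
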